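# A Square-Root Converse of the Scaled Small Gain Theorem for MJLSs on a Nonatomic Borel Space and Its Failure for Finite Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the small gain theorem is from being necessary for robust stability of discrete-time Markov jump linear systems (MJLSs) under static, mode-dependent uncertainty. The answer depends on whether the mode space has atoms. If the stochastic kernel has a density with respect to a nonatomic measure, static uncertainty is shown to be at least as harmful as a multiplicative white noise of the same size. Combined with a new $H_2$–$H_\infty$ inequality for MJLSs, this yields a converse theorem. For nonatomic, independent and identically distributed modes, the stability radius is at most $\sqrt{pn\chi}$ times the optimally scaled small gain bound. Here $n$ and $p$ are the dimensions of the state and the uncertainty, $\chi=(1+\sqrt\alpha)/(1-\sqrt\alpha)$, and $\alpha\in(0,1)$ bounds the nominal mean-square decay rate. The factor is asymptotically exact as $n/p\to\infty$. Extensions cover kernels whose rows form finitely many classes of comparable densities and, at the cost of a logarithm of the plant data, all kernels with a density. For finite chains the converse fails: with two modes and even $n$, the ratio can reach $2\chi^{n-2}/n$. Describing that same two-mode system by a continuous-valued chain divides its stability radius by at least this factor.

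**Key words:** Borel space; Markov jump linear systems; Nonatomic measure; Small gain theorem; Stability radius.

## 1 Introduction

Markov jump linear systems (MJLSs) describe plants whose coefficients switch according to a Markov chain (see Costa, Fragoso & Marques (2005)). Their robustness against norm-bounded, mode-dependent uncertainty is measured by the stability radius, which is usually bounded from below by a small gain theorem (see Aberkane & Dragan (2015)). This bound can be arbitrarily conservative. Scaled tests, adjoint tests and spectral upper bounds were therefore developed for finite and countable chains by Todorov & Fragoso (2010, 2012, 2013).

Some jump parameters, such as transmission delays in networked control systems (NCSs), range over a continuum. This has led to a theory of MJLSs on a Borel space (see Costa & Figueiredo (2014); Wakaiki, Ogura & Hespanha (2018)). In that setting, Xiao, Hou, Zhang & Deng (2025) proved a small gain theorem and deduced a lower bound for the stability radius. They also observed that a finite MJLS can be rewritten with a continuous-valued chain by spreading each mode over an interval.

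The rewriting preserves the law of the plant and its $H_\infty$ norm. However, the uncertainty may now vary inside each interval. Two questions follow. *Does the stability radius survive the rewriting? If not, does the small gain bound come closer to the radius on a continuum?* We show that the radius can drop exponentially in the state dimension. On a continuum, the scaled small gain condition becomes necessary up to a square-root factor. To our knowledge, no estimate of this kind was available for MJLSs.

Several earlier ideas are used. Removing randomization on a nonatomic space goes back to Dvoretzky, Wald & Wolfowitz (1951). Stability radii for white-noise perturbations were studied by El Bouhtouri & Pritchard (1992). Bernstein (1987) and Gravell & Summers (2021) related noise margins to deterministic margins for systems without jumps. For time-invariant systems with known poles, sharp bounds on the $H_\infty$ norm in terms of the $H_2$ norm are due to De Bruyne, Anderson & Gevers (1995) and Ivanov, Anderson, Absil & Gevers (2011). Those bounds rest on transfer functions, which MJLSs lack.

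With $n,p,\chi$ as in the abstract, the contributions are as follows.

- For every kernel with a density with respect to a nonatomic measure, the stability radius is at most a white-noise radius (Theorem 1).
- Suppose also that the rows of the kernel form $N$ classes of densities comparable within a factor $\lambda$. Then the radius is at most $\sqrt{pnN\chi(1+2\ln\lambda)}$ times the scaled small gain bound (Theorem 2). Without this assumption, a bound involving a logarithm of the plant data holds (Theorem 3).
- For $\lambda=1$ and $n\ge2p+2$, the order $\sqrt{pnN\chi}$ is optimal. For $N=\lambda=1$ the constant is asymptotically exact (Theorem 4).
- For finite chains the corresponding ratio can be exponential in $n$ (Theorem 5).

Section 2 collects preliminaries. Section 3 proves the upper bound, and Section 4 the converse theorems. Section 5 treats sharpness and finite chains. Section 6 gives an NCS illustration, and Section 7 concludes.

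## 2 Preliminary Results

### 2.1 Notations and an Auxiliary Result

We write $|x|$ for the Euclidean norm and $|x|_X^2=x^TXx$. The vectors $e_i$ form the standard basis, and $\mathbb S^n$ is the space of real symmetric matrices of order $n$.

The mode space $\Theta$ is a Borel subset of a Polish space and carries a $\sigma$-finite measure $\mu$. Pointwise statements hold $\mu$-a.e. Matrix-valued functions are real, measurable and essentially bounded, and $\|\cdot\|$ is the essential supremum of the spectral norm. The symmetric ones of order $n$ form the space $\mathcal{SH}^n_\infty$. We write $P\gg0$ if $P\ge\varepsilon I$ for some $\varepsilon>0$.

An operator on $\mathcal{SH}^n_\infty$ is *positive* if it preserves positive semidefiniteness. The spectral radius is denoted by $\rho$ and the identity operator by $\mathfrak I$. For $\alpha\in(0,1)$ we always put

$$a=\sqrt\alpha,\qquad \chi=\frac{1+a}{1-a}.$$

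The following facts are classical in finite dimensions (Schneider (1965); Kingman (1961)).

**Proposition 1.** *Let $\mathcal S,\mathcal R$ be positive operators. Then:*

*(i) $\|\mathcal S\|=\|\mathcal S(I)\|$ and $\rho(\mathcal S)\le\rho(\mathcal S+\mathcal R)$;*

*(ii) $\rho(\mathcal S+\mathcal R)<1$ iff $\rho(\mathcal S)<1$ and $\rho((\mathfrak I-\mathcal S)^{-1}\mathcal R)<1$;*

*(iii) the function $(c_1,c_2)\mapsto\rho(e^{c_1}\mathcal S+e^{c_2}\mathcal R)$ is log-convex.*

*Proof:* See Appendix A.

### 2.2 Model Description and Basic Definitions

Let $\{\vartheta(k)\}$ be a Markov chain on $\Theta$, and consider

$$x(k+1)=A(\vartheta(k))x(k)+B(\vartheta(k))v(k),\qquad z(k)=C(\vartheta(k))x(k),\tag{1}$$

with $x(k)\in\mathbb R^n$ and $v(k),z(k)\in\mathbb R^p$. The following assumption is in force throughout.

**Assumption 1.** Initial laws are absolutely continuous with respect to $\mu$. The kernel has a jointly measurable density $g(\ell,t)$ with respect to $\mu$, and $\int g(t,\ell)\mu(dt)>0$.

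Define

$$\mathcal E(P)(\ell)=\int_\Theta g(\ell,t)P(t)\mu(dt),\qquad \mathcal T_A(P)=A^T\mathcal E(P)A .$$

The unforced system is *exponentially mean-square stable* (EMSS) if $\mathbf E|x(k)|^2\le\beta\alpha^k|x(0)|^2$ for some $\beta>0$, $\alpha\in(0,1)$ and all initial conditions. Since

$$\mathbf E|x(k)|^2=\mathbf E\,x(0)^T\mathcal T_A^k(I)(\vartheta(0))\,x(0),$$

this is equivalent to $\rho(\mathcal T_A)<1$. The nominal system is always assumed to be EMSS.

**Definition 1.** The stability radius of (1) is

$$r=\inf\{\|\Delta\|:\ \Delta:\Theta\to\mathbb R^{p\times p},\ \rho(\mathcal T_{A+B\Delta C})\ge1\}.$$

Let $\mathfrak L$ be the map $v\mapsto z$ with $x(0)=0$. Its norm $\|\mathfrak L\|_\infty$ is the gain for the energy $\sum_k\mathbf E|\cdot|^2$, taken over all initial laws and all inputs adapted to the chain.

### 2.3 Some Preliminary Robustness Results

Suppose that $V\ge0$ satisfies

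$$|Ax+Bv|^2_{\mathcal E(V)}+|Cx|^2\le|x|_V^2+\gamma|v|^2\quad\text{for all }x,v.\tag{2}$$

Taking expectations and summing over time gives $\|\mathfrak L\|_\infty^2\le\gamma$. We use two results of Xiao et al. (2025). By their Lemma 1, such a $V$ exists whenever $\|\mathfrak L\|_\infty^2<\gamma$. By their Theorem 2, $r\ge\|\mathfrak L\|_\infty^{-1}$.

A *scaling* is a scalar function $s\gg0$. Replacing $(B,C)$ by $(B_s,C_s)=(B/s,sC)$ changes $\mathfrak L$ to an operator $\mathfrak L_s$, but it leaves $B\Delta C$ unchanged. Hence

$$r\ \ge\ r_{\rm sg}:=\sup_s\|\mathfrak L_s\|_\infty^{-1}.\tag{3}$$

The same invariance shows that a converse theorem must allow scalings.

Finally, put

$$\mathcal N(P)=\tfrac1p\operatorname{tr}\big(B^T\mathcal E(P)B\big)\,C^TC,\qquad r_2=\rho\big((\mathfrak I-\mathcal T_A)^{-1}\mathcal N\big)^{-1/2}\in(0,\infty].$$

By Proposition 1(ii),

$$\rho(\mathcal T_A+\delta^2\mathcal N)<1\iff\delta<r_2.\tag{4}$$

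Thus $r_2$ is the margin against an isotropic multiplicative white noise. It also produces explicit scalings.

**Lemma 1.** *If $c_1,c_2>0$ and $\rho(c_1\mathcal T_A+c_2\mathcal N)<1$, then there are $W\gg0$ and a scaling $s$ such that*

$$c_1\mathcal T_A(W)+C_s^TC_s\le W,\qquad B_s^T\mathcal E(W)B_s\le(p/c_2)I.$$

*Proof:* Take $W=(\mathfrak I-c_1\mathcal T_A-c_2\mathcal N)^{-1}(I)\ge I$ and

$$s^2=\frac{c_2}{p}\operatorname{tr}\big(B^T\mathcal E(W)B\big)+\frac1{1+\|C\|^2}.$$

The first inequality follows from $C_s^TC_s\le c_2\mathcal N(W)+I$. The second follows from $Y\le(\operatorname{tr}Y)I$ for $Y\ge0$. ∎

## 3 An Upper Bound for the Stability Radius

On a nonatomic space, a rapidly oscillating $\Delta$ imitates white noise over any finite horizon. This alone says nothing about stability, because the spectral radius is not lower semicontinuous in infinite dimensions. The next proof overcomes this without assuming compactness or ergodicity.

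**Theorem 1.** *If $\mu$ is nonatomic, then $r\le r_2$.*

*Proof:* Fix $0<\delta<r$. Let $\mathbb O$ be the group of $p\times p$ signed permutation matrices, and let $\mathcal D$ be the set of measurable functions with values in $\delta\mathbb O$. Put

$$\mathcal M_\Delta(Y)=(A+B\Delta C)^TY(A+B\Delta C),\qquad\mathcal S_\Delta=\mathcal M_\Delta\mathcal E .$$

Then $\rho(\mathcal S_\Delta)<1$ for every $\Delta\in\mathcal D$.

Let $\bar{\mathcal M}$ be the average of $\mathcal M_{\delta O}$ over $O\in\mathbb O$. The averages of $O$ and $O^TYO$ are $0$ and $(\operatorname{tr}Y/p)I$. Therefore

$$\bar{\mathcal S}:=\bar{\mathcal M}\mathcal E=\mathcal T_A+\delta^2\mathcal N.$$

It suffices to prove $\rho(\bar{\mathcal S})\le1$. Indeed, (4) holds for small positive levels, so Proposition 1(iii) then gives $\rho(\mathcal T_A+\delta_1^2\mathcal N)<1$ for all $\delta_1<\delta$. Hence $\delta\le r_2$.

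*Step 1: an exhaustion.* Choose a probability measure $\pi$ equivalent to $\mu$. The map $\ell\mapsto g(\ell,\cdot)$ is measurable into the separable Banach space $L^1(\mu)$, so the image of $\pi$ is tight. Hence there are sets $F_1\subset F_2\subset\cdots$ with $\pi(F_j)\to1$ such that each family $\{g(\ell,\cdot):\ell\in F_j\}$ is relatively compact in $L^1(\mu)$.

Consequently $1_{F_j}\mathcal E$ maps weak\* convergent sequences to norm convergent ones. In particular, it is compact.

*Step 2: uniform decay outside some $F_j$.* We claim that for some $j$ and $k$,

$$\|(1_{F_j^c}\mathcal S_\Delta)^k\|\le\tfrac12\quad\text{for all }\Delta\in\mathcal D.\tag{5}$$

Suppose not. Given $j$ and $k$, choose $\Delta$ violating (5). As $j'\to\infty$, the function $(1_{F_{j'}\setminus F_j}\mathcal S_\Delta)^k(I)$ increases to $(1_{F_j^c}\mathcal S_\Delta)^k(I)$. Its norm therefore exceeds $1/2$ for some $j'$.

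Repeating this for $k=1,2,\dots$ gives disjoint sets $G_k$ and functions $\Delta^{(k)}\in\mathcal D$ with $\|(1_{G_k}\mathcal S_{\Delta^{(k)}})^k\|>1/2$. This inequality involves only the values of $\Delta^{(k)}$ on $G_k$. Choose $\Delta\in\mathcal D$ equal to $\Delta^{(k)}$ on $G_k$ for every $k$. By positivity, $\|\mathcal S_\Delta^k\|>1/2$ for all $k$, which contradicts $\rho(\mathcal S_\Delta)<1$.

Fix $j,k$ as in (5), and write $F=F_j$.

*Step 3: oscillating perturbations.* The nonatomic space $(\Theta,\pi)$ carries independent random variables $O_1,O_2,\dots$, each uniform on $\mathbb O$. For each $O$, the functions $1_{\{O_i=O\}}-1/|\mathbb O|$ are bounded and orthogonal in $L^2(\pi)$. They therefore tend to zero weak\*.

Put $\mathcal M_i=\mathcal M_{\delta O_i}$. By dominated convergence, $\mathcal M_i(Y_i)\to\bar{\mathcal M}(Y)$ weak\* whenever $Y_i\to Y$ pointwise and boundedly. Moreover, $\mathcal E$ turns weak\* convergence into bounded pointwise convergence. Hence the operators

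$$\mathcal R_i=1_{F^c}\mathcal M_i\mathcal E,\qquad\bar{\mathcal R}=1_{F^c}\bar{\mathcal M}\mathcal E$$

satisfy $\mathcal R_i(P_i)\to\bar{\mathcal R}(P)$ weak\* whenever $P_i\to P$ weak\*.

It follows from (5) that $\|\bar{\mathcal R}^k\|\le1/2$, and that the Neumann series of the $\mathcal R_i$ converge uniformly in $i$. Define

$$\mathcal Q_i=1_F\mathcal E(\mathfrak I-\mathcal R_i)^{-1}\mathcal M_i,\qquad\bar{\mathcal Q}=1_F\mathcal E(\mathfrak I-\bar{\mathcal R})^{-1}\bar{\mathcal M}.$$

By Step 1, $\mathcal Q_i(Y)\to\bar{\mathcal Q}(Y)$ in norm for every $Y$. The family $\{\mathcal Q_i\}$ is also collectively compact, meaning that the images of the unit ball lie in one compact set.

*Step 4: passage to the limit.* We have $\mathcal S_{\delta O_i}=\mathcal R_i+\mathcal M_i1_F\mathcal E$. Proposition 1(ii) and the identity $\rho(\mathcal U\mathcal V)=\rho(\mathcal V\mathcal U)$ give $\rho(\mathcal Q_i)<1$.

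If a collectively compact sequence converges strongly, every nonzero eigenvalue of the limit is a limit of eigenvalues of the sequence (Atkinson (1967); Anselone (1971, Chapter 4)). Applied to the complexifications, this yields $\rho(\bar{\mathcal Q})\le1$. For $t\in(0,1)$, positivity gives

$$\rho\big((\mathfrak I-t\bar{\mathcal R})^{-1}\,t\bar{\mathcal M}1_F\mathcal E\big)\le t\rho(\bar{\mathcal Q})<1.$$

By Proposition 1(ii), $\rho(t\bar{\mathcal S})<1$. Letting $t\to1$ completes the proof. ∎

## 4 The Converse Small Gain Theorem

It remains to compare $r_2$ with $r_{\rm sg}$. We first do so with a constant that depends on the plant only through its dimensions and decay rate.

**Assumption 2.** There are a measurable partition $\Lambda_1,\dots,\Lambda_N$ of $\Theta$, probability densities $q_1,\dots,q_N$, a number $\lambda\ge1$ and a positive function $\psi$ such that

$$\psi(\ell)q_i(t)\le g(\ell,t)\le\lambda\psi(\ell)q_i(t),\qquad\ell\in\Lambda_i,\ t\in\Theta.$$

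**Remark 1.** Independent and identically distributed (i.i.d.) modes give $N=\lambda=1$. A chain with $N$ modes and its continuous-valued version both give $\lambda=1$. A density with $0<g_{\min}\le g\le g_{\max}$ gives $N=1$ and $\lambda=g_{\max}/g_{\min}$.

Put

$$\kappa=nN\chi(1+2\ln\lambda).$$

The next inequality does not require $\mu$ to be nonatomic. Its hypothesis bounds the energy of the impulse responses, and its conclusion bounds the $H_\infty$ norm. For one mode, $\kappa=n\chi$ is the sharp time-invariant constant.

**Proposition 2.** *Let Assumption 2 hold and let $\rho(\mathcal T_A)\le\alpha$. If $W\gg0$ satisfies*

$$\mathcal T_A(W)+C^TC\le W,\qquad B^T\mathcal E(W)B\le\gamma I,$$

*then $\|\mathfrak L\|_\infty^2\le\kappa\gamma$.*

*Proof:* Since $\kappa$ is continuous in $\alpha$, we may assume $\rho(\mathcal T_A)<\alpha$. Then $P=\sum_{k\ge0}\alpha^{-k}\mathcal T_A^k(I)$ satisfies $P\gg0$ and $\mathcal T_A(P)\le\alpha P$. The storage function will be a harmonic mean of the Lyapunov functions $W+t_jP$, for numbers $t_1,\dots,t_K>0$ chosen below.

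For positive definite $X,Y$, put

$$\Gamma(X,Y)=\Big[\frac1K\sum_{j=1}^K(X+t_jY)^{-1}\Big]^{-1}.$$

The variational formula for parallel sums (see Anderson & Duffin (1969)), which follows by completing squares, reads

$$|x|^2_{\Gamma(X,Y)}=\min\Big\{\frac1K\sum_j|x_j|^2_{X+t_jY}:\ \frac1K\sum_jx_j=x\Big\}.\tag{6}$$

Let $V=\Gamma(W,P)$ pointwise. Fix $\ell$, and write

$$\bar W=\mathcal E(W)(\ell),\quad\bar P=\mathcal E(P)(\ell),\quad M_1=\Gamma(\bar W,\bar P),\quad M_2=\Gamma(\bar W,\bar P/\alpha).$$

Take the minimizer in (6) for $(\bar W,\bar P)$, use it at every next mode, and integrate. This gives

$$\mathcal E(V)(\ell)\le M_1.\tag{7}$$

Next, at $\ell$ we have $W+t_jP\ge C^TC+A^T(\bar W+t_j\bar P/\alpha)A$. Evaluate this on the minimizer for $(W(\ell),P(\ell))$ and average over $j$. Convexity of $|C\,\cdot|^2$ and (6) give

$$|x|_V^2\ge|Cx|^2+|Ax|^2_{M_2}.\tag{8}$$

We now choose the $t_j$, independently of $\ell$, so that

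$$M_1^{-1}\ge M_2^{-1}+(\kappa\bar W)^{-1}.\tag{9}$$

Let $\sigma_1(\ell)\le\dots\le\sigma_n(\ell)$ be the eigenvalues of $\bar W^{-1/2}\bar P\bar W^{-1/2}$. By simultaneous diagonalization, (9) says that

$$\frac1K\sum_j\Big[\frac1{1+t_j\sigma}-\frac1{1+t_j\sigma/\alpha}\Big]\ge\frac1\kappa\tag{10}$$

for each $\sigma=\sigma_l(\ell)$. Every bracket is positive. If $t_j\sigma=ae^{2\theta}$, the bracket equals

$$\frac{1-a^2}{(1+a)^2+4a\sinh^2\theta}\ \ge\ \frac1{\chi\cosh^2\theta}.\tag{11}$$

Define $\sigma_{i,l}$ in the same way as $\sigma_l(\ell)$, using the pair $\int Wq_i\,d\mu$ and $\int Pq_i\,d\mu$. Assumption 2 and the Courant–Fischer theorem give

$$\lambda^{-1}\le\sigma_l(\ell)/\sigma_{i,l}\le\lambda,\qquad\ell\in\Lambda_i.$$

Let $J=\max\{1,\lceil\ln\lambda\rceil\}$, and take as the $t_j$ the $K=nNJ$ numbers

$$a\,\sigma_{i,l}^{-1}\lambda^{(2h-1-J)/J},\qquad 1\le i\le N,\quad1\le l\le n,\quad1\le h\le J.$$

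For each $\sigma_l(\ell)$, one of them gives $|\theta|\le\ln\lambda/(2J)\le1/2$. On this range $\sinh^2\theta\le2|\theta|$, so

$$J\cosh^2\theta\le J+\ln\lambda\le1+2\ln\lambda.$$

Together with (11), this proves (10), and hence (9).

By the parallel-sum formula, (9) implies $|y+w|^2_{M_1}\le|y|^2_{M_2}+\kappa|w|^2_{\bar W}$ for all $y,w$. Take $y=Ax$ and $w=Bv$. Then (7) and (8) give (2) with $\kappa\gamma$ in place of $\gamma$. ∎

The main result now follows.

**Theorem 2.** *Let $\mu$ be nonatomic, let Assumption 2 hold, and let $\rho(\mathcal T_A)\le\alpha$. Then*

$$r_{\rm sg}\ \le\ r\ \le\ r_2\ \le\ \sqrt{pnN\chi(1+2\ln\lambda)}\;r_{\rm sg}.$$

*Proof:* The first two inequalities are (3) and Theorem 1. Let $0<\delta<r_2$. By (4), Lemma 1 applies with $(c_1,c_2)=(1,\delta^2)$. Proposition 2 for $(A,B_s,C_s)$ gives $\|\mathfrak L_s\|_\infty^2\le p\kappa/\delta^2$. Now let $\delta\to r_2$. ∎

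**Corollary 1.** *Suppose that $\mu$ is nonatomic, the modes are i.i.d., $C$ is constant and $\rho(\mathcal T_A)\le\alpha$. Define*

$$W_o=\mathbf E[A^TW_oA]+C^TC,\qquad\|\mathfrak L\|_2^2=\mathbf E\operatorname{tr}(B^TW_oB).$$

*Then*

$$\frac1{\sqrt{n\chi}\,\|\mathfrak L\|_2}\le r_{\rm sg}\le r\le\frac{\sqrt p}{\|\mathfrak L\|_2}.$$

*Proof:* Moving $\mathcal E$ cyclically shows that $\mathcal T_A+\delta^2\mathcal N$ has the same spectral radius as the map

$$Y\mapsto\mathbf E[A^TYA]+\frac{\delta^2}p\,\mathbf E\operatorname{tr}(B^TYB)\,C^TC$$

on $\mathbb S^n$. The second summand has rank at most one. Proposition 1(ii) therefore gives $r_2=\sqrt p/\|\mathfrak L\|_2$, and Theorem 2 applies. ∎

Assumption 2 can be dropped if the constant may depend logarithmically on the plant.

**Theorem 3.** *Let $\mu$ be nonatomic and let $\|\mathcal T_A^k\|\le\beta\alpha^k$ for all $k\ge0$. For every $\delta\in(0,r)$ there is a scaling $s$ with*

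$$\delta\,\|\mathfrak L_s\|_\infty\le\sqrt{\frac{epL}{1-a}},\qquad L=\ln\Big(e+\frac{\beta\delta^2\|B\|^2\|C\|^2}{1-a}\Big).$$

*Proof:* Theorem 1 and (4) give $\rho(\mathcal T_A+\delta^2\mathcal N)<1$. We also have

$$\|(\mathfrak I-\mathcal T_A/a)^{-1}\|\le\frac\beta{1-a},\qquad\|\mathcal N\|\le\|B\|^2\|C\|^2.$$

Hence $\rho(\mathcal T_A/a+e^{-L}\delta^2\mathcal N)<1$ by Proposition 1(ii). Interpolating between these two operators with weight $1/L$, Proposition 1(iii) yields

$$\rho\big(a^{-1/L}\mathcal T_A+e^{-1}\delta^2\mathcal N\big)<1.$$

Take $W$ and $s$ from Lemma 1. Young's inequality gives

$$|Ax+B_sv|^2_{\mathcal E(W)}\le a^{-1/L}|Ax|^2_{\mathcal E(W)}+\frac{|B_sv|^2_{\mathcal E(W)}}{1-a^{1/L}}.$$

Since $1-a^{1/L}\ge(1-a)/L$, inequality (2) holds for the scaled system with $V=W$ and $\gamma=epL/(\delta^2(1-a))$. ∎

## 5 Sharpness and the Role of Atoms

The constructions below use the space

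$$\mathbb L_m=\{q(\zeta)/(1-a\zeta)^m:\ q\text{ a real polynomial},\ \deg q<m\}.$$

Every $H\in\mathbb L_m$ can be written as $H(\zeta)=c(I-\zeta A_0)^{-1}b$, where $A_0$ is the Jordan block of order $m$ with eigenvalue $a$. The norm is $\|H\|_2^2=\sum_k(cA_0^kb)^2$. The Laguerre functions

$$\phi_j(\zeta)=\frac{\sqrt{1-a^2}}{1-a\zeta}\Big(\frac{\zeta-a}{1-a\zeta}\Big)^j,\qquad0\le j<m,$$

form an orthonormal basis, and $\phi_j(1)=\sqrt\chi$. By the Cauchy–Schwarz inequality,

$$H(1)^2\le m\chi\|H\|_2^2.\tag{12}$$

### 5.1 MJLSs with Continuous-Valued Jump Parameters

Let $\Theta=\mathbb Z_N\times[0,1]$ carry the product of counting and Lebesgue measure. Write $\ell=(j,\omega)$. Choose functions

$$\iota:[0,1]\to\{0,1\},\qquad u:[0,1]\to\{\pm e_1,\dots,\pm e_p\}$$

that are independent under Lebesgue measure, with $u$ uniform and $\iota=0$ with probability $\alpha$.

From $(j,\omega)$ the chain moves to $(j+\iota(\omega),\omega')$, where $\omega'$ is uniform. The uniform law is stationary, and Assumption 2 holds with $N$ classes and $\lambda=1$.

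Put $m=n-p$. Let $\hat A(\ell)\in\mathbb R^{m\times m}$ depend only on $(j,\iota(\omega))$ and define an EMSS system. For a column $b$ and a row $c$ of length $m$, set

$$A(\ell)=\begin{bmatrix}\hat A(\ell)&0\\u(\omega)c&0\end{bmatrix},\qquad B=\begin{bmatrix}be_1^T\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&I_p\end{bmatrix}.\tag{13}$$

Then $\rho(\mathcal T_A)=\rho(\mathcal T_{\hat A})$. The output direction is drawn one step before $\Delta$ acts on it, so $\Delta$ cannot adapt to it. Define

$$h(k,i)=c\hat A(\vartheta(k-1))\cdots\hat A(\vartheta(i+1))b,\qquad\tau=\max_j\sum_{k\ge1}\mathbf E\big[h(k,0)^2\mid j(1)=j\big].$$

**Lemma 2.** *System (13) satisfies $r\ge\sqrt{p/\tau}$.*

*Proof:* See Appendix B.

**Theorem 4.** *Let $\alpha\in(0,1)$. There are systems with nonatomic $\mu$, $\rho(\mathcal T_A)=\alpha$ and $0<r_{\rm sg}<\infty$ such that:*

*(i) for any $n>p$, the modes are i.i.d. and $r\ge\sqrt{p(n-p)\chi}\;r_{\rm sg}$;*

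*(ii) for any $n\ge p+2$ and $N\ge1$, Assumption 2 holds with $\lambda=1$ and $r\ge\frac14\sqrt{p(n-p)N\chi}\;r_{\rm sg}$.*

*Proof:* Consider (13), fix a scaling $s$, and start the chain in stationarity. Apply to $\mathfrak L_s$ the input that equals $e_1$ for $0\le k<T$ and vanishes afterwards. For $k\le T$, Jensen's inequality gives $\mathbf E|z(k+1)|^2\ge\nu_k^2$, where

$$\nu_k=\sum_{i=0}^{k-1}\mathbf E\Big[h(k,i)\frac{s(\vartheta(k+1))}{s(\vartheta(i))}\Big].$$

The input has energy $T$. Letting $T\to\infty$ gives $\|\mathfrak L_s\|_\infty\ge\liminf_k\nu_k$.

(i) Take $N=1$ and $\hat A=A_0$, and let $b,c$ realize $H=\sum_j\phi_j$. Then $\rho(\mathcal T_A)=\alpha$ and $\tau=\|H\|_2^2=m$. By independence,

$$\nu_k\to\mathbf E[s]\,\mathbf E[1/s]\,H(1)\ge m\sqrt\chi .$$

Thus $r_{\rm sg}\le1/(m\sqrt\chi)$, while $r\ge\sqrt{p/m}$ by Lemma 2.

(ii) Take $b=e_1$ and $c=(1,\dots,1)$. Let $\hat A(\ell)$ be the nilpotent lower shift if $j=N-1$ and $\iota(\omega)=1$, and the identity otherwise.

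A product of these matrices vanishes once $\iota=1$ has occurred $mN$ times. It equals $I$ if $\iota=1$ has not occurred. Hence $\rho(\mathcal T_A)=\alpha$.

Let $S$ count the times in $\{i+1,\dots,k-1\}$ at which $\iota=1$. Then

$$1_{\{S\le(m-1)N\}}\le h(k,i)\le1_{\{S\le mN-1\}},$$

and $h(k,i)\in\{0,1\}$. As $k$ grows, $S$ stays at each value for a mean time $1/(1-\alpha)$. Therefore $\tau\le mN/(1-\alpha)$.

Each $j(l)$ is uniform and independent of the whole sequence $\omega(\cdot)$. So, conditionally on $\{S\le(m-1)N\}$, both $\vartheta(i)$ and $\vartheta(k+1)$ still have the uniform law. The ratio in $\nu_k$ then has a logarithm of conditional mean zero, and its conditional mean is at least one by Jensen's inequality. Consequently

$$\liminf_k\nu_k\ge\frac{(m-1)N+1}{1-\alpha}.$$

Using Lemma 2, $m\ge2$ and $\chi\le4/(1-\alpha)$, we obtain

$$\frac{r^2}{r_{\rm sg}^2}\ge\frac{p(m-1)^2N}{m(1-\alpha)}\ge\frac{pmN\chi}{16}.\qquad∎$$

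**Remark 2.** For nonatomic i.i.d. modes, the worst value of $(r/r_{\rm sg})^2$ thus lies between $p(n-p)\chi$ and $pn\chi$. In example (i) we also have $\|\mathfrak L\|_2^2=m$, so $r=r_2$ and Theorem 1 is attained.

**Remark 3.** The factor $\sqrt L$ in Theorem 3 has the right order. In example (ii), take $p=1$, $m=2$ and $\alpha=1/2$. The bound $\mathbb P(S<2N)\le4^N\mathbf E2^{-S}$ gives $\|\mathcal T_A^k\|\le6\cdot4^N(3/4)^k$. For $\delta=1/(3\sqrt N)<r$, Theorem 3 therefore applies with decay rate $3/4$ and $L$ of order $N$. Yet $\delta\|\mathfrak L_s\|_\infty\ge\frac23\sqrt N$ for every $s$.

### 5.2 Finite MJLSs

Consider a finite chain with transition probabilities $p_{ij}$. Its *continuous-valued version* replaces mode $i$ by the interval $[i-1,i)$ with Lebesgue measure. For $\ell\in[i-1,i)$ and $t\in[j-1,j)$ one sets $g(\ell,t)=p_{ij}$, and the plant matrices are constant on each interval. This is the construction in Remark 8 of Xiao et al. (2025).

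**Theorem 5.** *For every even $n\ge2$ and $\alpha\in(0,1)$, there is an MJLS with two equally likely i.i.d. modes, $p=1$ and $\rho(\mathcal T_A)=\alpha$ whose stability radius is $r=\sqrt{1-\alpha^2}$. Its scaled small gain bound $r_{\rm sg}$ and the radius $\tilde r$ of its continuous-valued version satisfy*

$$r_{\rm sg}\le\tilde r\le\tfrac n2\,\chi^{2-n}\,r .$$

*Proof:* Let $m=n/2$, and let $(A_0,b,c)$ realize

$$H(\zeta)=\frac{(1+a\zeta)^{m-1}}{(1-a\zeta)^m}\in\mathbb L_m.$$

Note that $H(\zeta)H(-\zeta)=1/(1-\alpha\zeta^2)$. Define

$$A(1)=\sqrt2\begin{bmatrix}A_0&0\\0&-A_0\end{bmatrix},\quad B(1)=\sqrt2\begin{bmatrix}0\\b\end{bmatrix},\quad A(2)=\sqrt2\,\hat b\hat c,\quad B(2)=0,\tag{14}$$

where $\hat b=[b^T\ \ 0]^T$ and $\hat c=[0\ \ c]$. In both modes let $C=[c\ \ 0]$.

*The finite radius.* Only the number $d=\Delta(1)$ enters the closed loop. Its spectral radius is that of

$$Y\mapsto\Phi_d^TY\Phi_d+(\hat b^TY\hat b)\,\hat c^T\hat c,\qquad\Phi_d=\begin{bmatrix}A_0&0\\d\,bc&-A_0\end{bmatrix}.$$

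The first summand has spectral radius $\alpha$ for every $d$, and the second has rank one. By Proposition 1(ii), the loop is EMSS iff $\sum_k(\hat c\Phi_d^k\hat b)^2<1$. Now

$$\sum_k\hat c\,\Phi_d^k\,\hat b\,\zeta^k=d\,\zeta H(-\zeta)H(\zeta)=\frac{d\,\zeta}{1-\alpha\zeta^2}.$$

The condition is therefore $d^2<1-\alpha^2$, so $r=\sqrt{1-\alpha^2}$.

For $d=0$ all the numbers $\hat c\Phi_0^k\hat b$ vanish. The same argument, applied to $t\mathcal T_A$ for $t<1/\alpha$, shows that $\rho(\mathcal T_A)=\alpha$.

*The continuous-valued radius.* Let $W_0=A_0^TW_0A_0+c^Tc$, so that $b^TW_0b=\|H\|_2^2$. Substitution shows that the Gramian of Corollary 1 is

$$W_o=\operatorname{diag}\{W_0,\ \|H\|_2^2W_0\}.$$

Hence $\|\mathfrak L\|_2=\|H\|_2^2$. Since $H(1)=\chi^m/(1+a)$, Corollary 1 and (12) give

$$\tilde r\le\|H\|_2^{-2}\le m(1+a)^2\chi^{1-n}=\tfrac n2(1-\alpha)\chi^{2-n}\le\tfrac n2\chi^{2-n}r.$$

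*The small gain bound.* Suppose $\|\mathfrak L_s\|_\infty^2<\gamma$ for the finite system, and take $V$ satisfying (2) for the scaled plant. Read as piecewise constant functions, $s$ and $V$ satisfy (2) for the continuous-valued version as well. By (3), $\tilde r\ge\gamma^{-1/2}$. Therefore $r_{\rm sg}\le\tilde r$. ∎

**Remark 4.** The rewriting remains valid for sufficient conditions, which is how Xiao et al. (2025) use it. Theorem 5 shows its cost. Any robust stability test that is sound on Borel spaces, and gives the same answer for a finite MJLS and its continuous-valued version, is exponentially conservative for some finite MJLSs.

## 6 An Application to NCSs

Theorems 1 and 3 need no regularity of the density. They therefore apply to the uncertain MJLS with continuous-valued delays in Example 2 of Xiao et al. (2025). The following constructed example shows how much the choice of delay model can matter.

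**Example 1.** Let the delays be i.i.d. and uniform on $[0,2)$, with deadline $1$. A timely packet activates mode 1 of (14) and is subject to a gain error $\Delta$. A late packet activates mode 2. Take $n=10$ and $\alpha=1/4$, so that $\chi=3$.

If the error is the same for all timely packets, the two-mode model applies. Its exact margin is $r=\sqrt{15}/4\approx0.968$.

If the error may depend on the delay, the continuous-valued model applies. With $w=(\zeta-a)/(1-a\zeta)$, we have

$$H=\frac2{\sqrt3}\,\phi_0\Big(\frac{5+4w}3\Big)^4 .$$

Since $\phi_j=\phi_0w^j$, it follows that

$$\|H\|_2^2=\frac43\cdot\frac{625^2+2000^2+2400^2+1280^2+256^2}{3^8}\approx2409.1 .$$

Corollary 1 gives

$$7.5\times10^{-5}\le\tilde r\le4.2\times10^{-4}.$$

The two models describe the same nominal process, yet their margins differ by a factor of more than $2300$. On the continuous-valued model, the scaled small gain bound is within the factor $\sqrt{30}<5.5$ of the true margin.

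## 7 Conclusions

On a nonatomic mode space, static uncertainty is at least as harmful as isotropic white noise. Under Assumption 2, this makes the scaled small gain condition necessary up to the factor $\sqrt{pnN\chi(1+2\ln\lambda)}$, whose constant is asymptotically exact for i.i.d. modes. With two atoms the loss can be exponential in $n$. The stability radius thus depends on how finely the modes are described, and not only on the law of the plant.

Two points are not settled here. We have not shown that the dependence on $\lambda$ is optimal, and we have given no upper bound on the loss for finite chains.

## Appendix A. Proof of Proposition 1

(i) The first claim follows from $-\|P\|I\le P\le\|P\|I$. The second follows from $\mathcal S^k(I)\le(\mathcal S+\mathcal R)^k(I)$.

(ii) A positive operator $\mathcal U$ has $\rho(\mathcal U)<1$ iff some $P\gg0$ satisfies $P-\mathcal U(P)\gg0$. Necessity follows from the Neumann series. Sufficiency follows by iterating $\mathcal U(P)\le(1-\varepsilon)P$.

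If $\rho(\mathcal S)<1$, the two equations

$$P-\mathcal S(P)-\mathcal R(P)=I,\qquad P-(\mathfrak I-\mathcal S)^{-1}\mathcal R(P)=(\mathfrak I-\mathcal S)^{-1}(I)$$

are equivalent, and both right-hand sides are $\gg0$. Either spectral condition in (ii) gives a solution $P\gg0$ of one equation by a Neumann series. The other condition then follows from the criterion above.

(iii) For fixed $x,\ell,k$, the quantity $x^T(e^{c_1}\mathcal S+e^{c_2}\mathcal R)^k(I)(\ell)\,x$ is a nonnegative combination of exponentials of linear functions of $(c_1,c_2)$. It is log-convex by Hölder's inequality. Take the supremum over $|x|=1$ and $\ell$, then the $k$th root, and let $k\to\infty$. ∎

## Appendix B. Proof of Lemma 2

Let $\|\Delta\|\le\delta$ with $\delta^2\tau<p$, and let $d(\ell)^T$ be the first row of $\Delta(\ell)$. The closed-loop matrix is

$$A_\Delta=\begin{bmatrix}\hat A&b\,d^T\\u\,c&0\end{bmatrix}.$$

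For $k\ge1$, the variable $\omega(k)$ is uniform and independent of $(x(k),j(k))$. The moments $X_j=\mathbf E[x(k)x(k)^T1_{\{j(k)=j\}}]$ therefore evolve by the positive linear map

$$X^+_{j'}=\sum_j\int_0^11_{\{j+\iota=j'\}}A_\Delta X_jA_\Delta^T\,d\omega .$$

Every tuple is dominated by a multiple of the identity tuple. It suffices to show that the iterates of the identity tuple decay geometrically.

If $X_j=\operatorname{diag}\{\Xi_j,\eta_jI_p\}$, then

$$A_\Delta X_jA_\Delta^T=\begin{bmatrix}\hat A\Xi_j\hat A^T+\eta_j|d|^2bb^T&\hat A\Xi_jc^Tu^T\\uc\Xi_j\hat A^T&(c\Xi_jc^T)\,uu^T\end{bmatrix}.$$

The vector $u$ is independent of $\iota$, has mean zero and has covariance $I/p$. Hence this block form is preserved, and

$$p\sum_j\eta_j^+=\sum_jc\,\Xi_jc^T .$$

For $\varepsilon>0$, let $W_j>0$ solve

$$W_j=c^Tc+\varepsilon I+\int_0^1\hat A^TW_{j+\iota}\hat A\,d\omega .$$

Then $\tau_\varepsilon:=\max_jb^TW_jb$ tends to $\tau$ as $\varepsilon\to0$. Choose $\varepsilon$ with $\delta^2\tau_\varepsilon<p$. The functional $\mathcal V=\sum_j[\operatorname{tr}(W_j\Xi_j)+p\eta_j]$ satisfies

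$$\mathcal V^+\le\mathcal V-\sum_j\big[\varepsilon\operatorname{tr}\Xi_j+(p-\delta^2\tau_\varepsilon)\eta_j\big].$$

The subtracted sum is at least a fixed positive multiple of $\mathcal V$. So $\mathcal V$ decays geometrically, and the closed loop is EMSS. ∎
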